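# The exact block restricted isometry constant of Gaussian matrices with unequal blocks of at least logarithmic length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Ge proved that weighted $\ell_2/\ell_1$ minimization with prior support information succeeds under a bound on a block restricted isometry constant, and they estimated how many random measurements give that bound. We determine the limit of this constant for Gaussian matrices with $n$ rows. We assume that the order $s$ is $o(n)$, that the block lengths take a bounded number of values, and that the total length of the $s$ longest blocks is at most $\bar cn$ with $\bar c<1$. We also assume that each length is at least a constant multiple of $\log(M_j/s)$, where $M_j$ counts the blocks of that length. The limit is read off from an explicit convex polygon. For equal lengths it agrees with the union bound over supports. For unequal lengths it can be strictly smaller, and we characterize when the union bound is exact for a given allocation of the support among the lengths. The Gaussian limit is a lower bound for every i.i.d. ensemble with mean zero and variance $1/n$. For equal blocks of logarithmic length, this gives the exact Gaussian measurement threshold for the Chen–Ge condition, and no such ensemble meets the condition with asymptotically fewer rows.

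## 1. Introduction

In compressed sensing one recovers $x\in\mathbb R^N$ from noisy measurements of $Ax$, where $A\in\mathbb R^{n\times N}$ and $n\ll N$. In the block model the coordinates are split into $M$ blocks of lengths $\mathcal I=\{d_1,\dots,d_M\}$, and at most $k$ of the blocks $x[i]$ are nonzero. For $S\subseteq[M]$, let $A[S]$ be the submatrix formed by the blocks in $S$.

**Definition 1.1** ([12]). The block restricted isometry constant (block RIC) of order $s$ is
$$\delta_s^{\mathcal I}=\max_{|S|\le s}\big\|A[S]^{\top}A[S]-\mathrm{Id}\big\|.$$

Eldar and Mishali [12] showed that $\ell_2/\ell_1$ minimization succeeds when $\delta_{2k}^{\mathcal I}<\sqrt2-1$. Following the scalar work [20], Chen and Ge [8] minimized $\sum_i \mathrm w_i\|x[i]\|_2$, with weights assigned through $L$ prior support estimates. Their Theorem 3.1 gives stable recovery if
$$\delta_s^{\mathcal I}<\delta:=\sqrt{\frac{t-d}{t-d+\Upsilon_L^2}},\qquad s=\lceil tk\rceil,\quad t>d. \tag{1.1}$$
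Here $d\ge1$ and $\Upsilon_L\ge0$ depend on the weights and on the sizes and accuracies of the estimates. Related later conditions, such as those in [13], also bound a restricted isometry constant.

Theorem 4.2 of [8] states that Gaussian, sign and ternary matrices satisfy (1.1) with high probability once
$$n\ge\frac{tk\log(M/k)}{\delta^2/16-\delta^3/48}. \tag{1.2}$$
The proof is a union bound in the style of [2]. It uses one common block length and drops the term containing that length as $M/k\to\infty$. We ask what the true count is when the lengths matter, and when they differ as (1.1) allows.

The sharp results known to us concern blocks of length one. Blanchard, Cartis and Tanner [4] combined Wishart tails with a union bound. Bah and Tanner [1] improved this, for $s$, $n$ and $N$ proportional, by grouping overlapping supports. Li, Xu and Gu [16] gave lower bounds of the correct order. Cai, Jiang and Li [6] found the first-order asymptotics in a regime where the constant tends to zero. Dong, Jiang, Pham and Yao [11] found the sharp threshold for fixed order. In these sharp results the dimension of a support is negligible compared with $n$. For blocks of logarithmic length, both the dimension of a support and the logarithm of the number of supports are of order $n$.

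In this paper, under the assumptions listed in the abstract, we prove three things.

1. The Gaussian block RIC has an explicit limit (Theorems 3.2 and 3.4).
2. The union bound can be strictly too large, even with the exact Wishart exponent (Proposition 3.5). It tacitly lets every selected block be atypical, whereas a class with few blocks has few atypical ones to offer.
3. No i.i.d. ensemble has an asymptotically smaller block RIC (Theorem 4.1). For equal blocks of logarithmic length we obtain the exact Gaussian replacement for (1.2) (Corollary 4.2).

Several ideas come from elsewhere. Tilting by a spherical integral is the method of Guionnet and Husson [14], and the upper-edge case of Lemma 2.3 is due to Guionnet and Maïda [15]. Lemma 2.4 adapts the planting proof of the spread lemma [19]. The role of nested entropy constraints is familiar from the generalized random energy model [10, 5]. Theorem 4.1 uses Lindeberg replacement [7, 18].

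Section 2 contains the notation and four lemmas. Section 3 proves the limit theorems. Section 4 treats general i.i.d. matrices and the number of measurements. Section 5 gives numerical examples, and Section 6 concludes.

## 2. Preliminaries

Throughout, $n\to\infty$, and "w.h.p." means with probability tending to one. A *Gaussian matrix* has independent $\mathcal N(0,1/n)$ entries. Put
$$f(x)=x-1-\log x,\qquad e_\pm(\tau)=(1\pm\sqrt\tau)^2,\qquad g_a(\tau)=\frac1{1-a}+\frac\tau a .$$
For $0<a<1$, the graph of $g_a$ is the tangent of slope $1/a$ to the concave curve $e_+$.

Let $0\le\tau<1$. The *upper side* is $z\ge e_+(\tau)$, and it is used with parameters $a\in(0,1)$. The *lower side* is $0<z\le e_-(\tau)$, and it is used with $a<0$. On either side, "beyond" means farther from $1$.

Let $b=b(\tau,z)$ be the root of larger modulus of
$$zb^2-(z+\tau-1)b+\tau=0,$$
which is the equation $g_b(\tau)=z$. The root $b$ has the sign of the side, and $|b|$ increases strictly as $z$ moves outward. The shape of $a\mapsto g_a(\tau)$ shows that
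$$|b(\tau,z)|\ge|a|\quad\text{if } a>0,\ z\ge g_a(\tau),\quad\text{or if } a<0,\ 0<z\le g_a(\tau). \tag{2.1}$$
Define $\zeta_a=\zeta_a(\tau,z)$ and $\Phi_a=\Phi_a(\tau,z)$ by
$$(\zeta_a,\Phi_a)=\begin{cases}\Big(z,\ f\big(\frac{1-a}{1-b}\big)-\tau f\big(\frac ab\big)\Big),&|b|\ge|a|,\\[1mm] \big(g_a(\tau),\ 0\big),&|b|<|a|.\end{cases}$$
In the second case $\zeta_a$ lies beyond $z$ and $b(\tau,\zeta_a)=a$. Hence $\Phi_a(\tau,z)=\Phi_a(\tau,\zeta_a)$ in both cases.

Let $\mu_\tau$ be the Marchenko–Pastur law [17], the limiting eigenvalue distribution of $BB^\top$ for an $n\times p$ Gaussian matrix with $p/n\to\tau$. Its Stieltjes transform and logarithmic potential are
$$\int\frac{d\mu_\tau(y)}{z-y}=1-b,\qquad \int\log|z-y|\,d\mu_\tau(y)=\Theta(b),$$
where $\Theta(v)=(1-v)z+\tau\log|v|-\log(1-v)-1$.

Where $|b|\ge|a|$ we have $\Phi_a=\Theta(a)-\Theta(b)$. Since $\Theta'(b)=0$, this gives $\partial_z\Phi_a=b-a$ and $\partial_\tau\Phi_a=\log(a/b)$ there. We will use three consequences. First,
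$$\text{the outward derivative of }\Phi_a\text{ in }z\text{ is }(|b|-|a|)_+,\qquad \partial_a\Phi_a=g_a(\tau)-\zeta_a. \tag{2.2}$$
Second, along a path $z(\tau)$ with $az'>0$ and $|b|\ge|a|$,
$$\frac{d}{d\tau}\Phi_a(\tau,z(\tau))=f(bz')-f(az'). \tag{2.3}$$
Third, with the minimum taken over $w$ at or beyond $z$,
$$\Phi_a(\tau,z)=\min_w\Big\{(1-a)w-\int\log|w-y|\,d\mu_\tau(y)\Big\}+\tau\log|a|-\log(1-a)-1. \tag{2.4}$$
For $a<0$ we set $\Phi_a(\tau,0)=+\infty$.

For $B\in\mathbb R^{n\times p}$, let $\Delta(B)$ be the Lévy distance between the empirical eigenvalue distribution of $BB^\top$ and $\mu_{p/n}$. A sequence of matrices is *regular* if the matrices have full column rank, their norms are bounded, and $\Delta(B)\to0$. Put
$$\lambda^+(B)=\max\{\lambda_{\max}(B^\top B),e_+(p/n)\},\qquad \lambda^-(B)=\min\{\lambda_{\min}(B^\top B),e_-(p/n)\},$$
with $\lambda^\pm=1$ if $p=0$. For a regular sequence with $p/n\to\tau\in(0,1)$, these differ by $o(1)$ from the extreme eigenvalues of $B^\top B$.

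**Lemma 2.1.** There is a sequence $\epsilon_n\to0$ such that every $n\times p$ Gaussian matrix $B$ with $p\le n$ satisfies $\mathbb P(\Delta(B)>\epsilon_n)\le e^{-n/\epsilon_n}$. Moreover, all singular values of $B$ are within $\sqrt{p/n}+u$ of $1$ with probability at least $1-2e^{-nu^2/2}$.

*Proof.* The second statement is [9, Theorem II.13]. For the first, let $\varphi$ be $1$-Lipschitz. The average of $\varphi$ over the eigenvalues of $(BB^\top)^{1/2}$ is an $n^{-1}$-Lipschitz function of $\sqrt nB$. It therefore deviates from its mean by $u$ with probability at most $2e^{-n^2u^2/2}$. For bounded $\varphi$ the means converge by the Marchenko–Pastur theorem, uniformly in $p$ by passing to subsequences. Finitely many such $\varphi$ control $\Delta$ to any fixed accuracy. Let that accuracy tend to zero slowly. ∎

In particular, any family of $e^{O(n)}$ column submatrices of a Gaussian matrix, each with at most $n$ columns, is uniformly regular w.h.p.

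The next object controls both edges of the spectrum as columns are added. For $p\le n-3$ and $\varsigma=\operatorname{sgn}a$, define
$$\mathcal M_a(B)=\frac{\Gamma(\frac n2)\,|a|^{p/2}}{\pi^{p/2}\Gamma(\frac{n-p}2)(1-a)^{(n-2)/2}}\int_{\mathbb R^p}e^{\varsigma n\|Bx\|^2/2}\big(1-a-\varsigma\|x\|^2\big)_+^{(n-p-2)/2}dx .$$
It is invariant under permutations of the columns, and it equals $1$ when $p=0$. Let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^n$. For $a>0$, the formula for the density of $p$ coordinates under $\nu$ gives
$$\mathcal M_a(B)=a^{p/2}\int e^{n(1-a)\|B^\top u\|^2/2}\,d\nu(u). \tag{2.5}$$

**Lemma 2.2.** If $y$ is a Gaussian column and $p\le n-4$, then $\mathbb E\,\mathcal M_a([B,y])\le\mathcal M_a(B)$, with equality for $a>0$.

*Proof.* Let $\xi$ be the new integration variable and put $w=1-\varsigma\xi^2$. Then
$$\mathbb E\,e^{\varsigma n\|Bx+\xi y\|^2/2}=w^{-n/2}e^{\varsigma n\|Bx\|^2/(2w)}.$$
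Substitute $x=\sqrt w\,x'$ and $v=\xi/\sqrt w$, so that $dv=w^{-3/2}d\xi$. The expected integral becomes
$$\iint e^{\varsigma n\|Bx'\|^2/2}\big(1-a-\varsigma\|x'\|^2-|a|v^2\big)_+^{(n-p-3)/2}\,dv\,dx'.$$
Here $v$ ranges over the whole support of the integrand if $a>0$, and over $(-1,1)$ if $a<0$. Now use
$$\int_{\mathbb R}(Y-|a|v^2)_+^{(n-p-3)/2}dv=\sqrt{\frac{\pi}{|a|}}\,\frac{\Gamma(\frac{n-p-1}2)}{\Gamma(\frac{n-p}2)}\,Y_+^{(n-p-2)/2}.\qquad∎$$

**Lemma 2.3.** Fix $a$ and let $\varsigma=\operatorname{sgn}a$. If $B$ is regular, $p/n\to\tau<1$ and $\lambda^\varsigma(B)\to z$, then $\frac2n\log\mathcal M_a(B)\to\Phi_a(\tau,z)$.

*Proof.* The case $p=0$ is trivial. Otherwise put $\alpha=(n-p-2)/2$ and
$$\psi(w)=(1-a)w-\frac{2\alpha}n\log w-\frac1n\log|\det(w-B^\top B)|.$$
Consider $\psi$ on $(\lambda_{\max},\infty)$ if $a>0$, and on $(0,\lambda_{\min})$ if $a<0$. It is convex and tends to $+\infty$ at both ends. Its minimizer $w$ satisfies $w\le\|B\|^2+1/(1-a)$.

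Let $x$ be centered Gaussian with covariance $(n\varsigma(w-B^\top B))^{-1}$, and let $Y=1-a-\varsigma\|x\|^2$. The integral in $\mathcal M_a(B)$ equals
$$e^{n(1-a)w/2}(2\pi/n)^{p/2}\,|\det(w-B^\top B)|^{-1/2}\;\mathbb E\big[Y_+^\alpha e^{-nwY/2}\big].$$
The function inside the expectation is largest at $Y_*=2\alpha/(nw)$, and $\psi'(w)=0$ says that $\mathbb EY=Y_*$.

Write $\|x\|^2=\sum\omega_i\eta_i^2$ with independent standard normal $\eta_i$. Since $Y_*$ is bounded below, $\sum\omega_i=|1-a-Y_*|=O(Y_*)$. Only $O(\sqrt n)$ of the weights exceed $Y_*/\sqrt n$. Requiring $|\eta_i^2-1|\le1/n$ for these indices has probability $e^{-o(n)}$. The remaining sum has variance $O(Y_*^2/\sqrt n)$. Hence $Y/Y_*=1+o(1)$ with probability $e^{-o(n)}$, and the expectation equals the maximum of the function up to a factor $e^{o(n)}$. Stirling's formula now gives
$$\tfrac2n\log\mathcal M_a(B)=\min\psi+\tau\log|a|-\log(1-a)-1+o(1).$$

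It remains to show that $\min\psi$ converges to the minimum in (2.4). For the upper limit, evaluate $\psi$ at fixed points strictly beyond $z$. For the lower limit, take a convergent subsequence of minimizers and use the lower semicontinuity of $-\log|\cdot|$. If $(\tau,z)=(0,1)$, the constraint in (2.4) is inactive, so the position of the limiting minimizer does not matter. If $z=0$, the term $-\frac{2\alpha}{n}\log w$ forces $\min\psi\to\infty$. ∎

The last lemma converts bounds on marginal densities into the existence of a submatrix.

**Lemma 2.4.** Let $F$ be a probability density with respect to $P_1\otimes\dots\otimes P_s$, and let $F_J$ be its marginal density on $J\subseteq[s]$. Let $X_{j,l}\sim P_j$, for $1\le l\le m_j$, be independent. Suppose that $F_J\le\gamma\prod_{j\in J}m_j$ for all $J$ in a family $\mathcal J$. Then, with probability at least $1-2\sqrt{2^s\gamma}$, there are a point $y$ with $F(y)>0$ and a set $J\notin\mathcal J$ such that
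$$y_j\in\{X_{j,1},\dots,X_{j,m_j}\}\quad\text{for all } j\notin J.$$

*Proof.* Adjoin an independent vector $X_0=(X_{j,0})_j$ with density $F$. For $\pi\in\prod_j\{0,\dots,m_j\}$ put $X_\pi=(X_{j,\pi_j})_j$, and let
$$Z=\prod_j(m_j+1)^{-1}\sum_\pi F(X_\pi).$$
Let $\mathbb E_0$ refer to the law under which $X_0$ has the product distribution instead. Since $Z$ is symmetric in the index $l$ for each $j$,
$$\mathbb P(Z\le\eta)=\mathbb E_0[F(X_0)1_{Z\le\eta}]=\mathbb E_0[Z1_{Z\le\eta}]\le\eta.$$

Let $Z'$ be the part of $Z$ that comes from those $\pi$ whose zero set $J$ lies in $\mathcal J$. There are $\prod_{j\notin J}m_j$ vectors $\pi$ with zero set $J$, and each has $\mathbb EF(X_\pi)\le\sup F_J$. Hence $\mathbb EZ'\le2^s\gamma$. Take $\eta=\sqrt{2^s\gamma}$. With probability at least $1-2\eta$ we have $Z>Z'$, and some $y=X_\pi$ has the required form. ∎

## 3. Main results

Divide the blocks into a fixed number $q$ of classes, where class $j$ consists of $M_j$ blocks of length $\hat d_j$. Choose integers $0\le s_j\le M_j$, not all zero. Call $S$ *allowed* if it contains exactly $s_j$ blocks of class $j$ for each $j$. Put
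$$\Lambda^+=\max_{S\text{ allowed}}\lambda_{\max}(A[S]^\top A[S]),\qquad \Lambda^-=\min_{S\text{ allowed}}\lambda_{\min}(A[S]^\top A[S]).$$
We assume
$$\sum_js_j=o(n),\qquad \frac{s_j\hat d_j}n\to c_j,\qquad \frac1n\log\binom{M_j}{s_j}\to h_j. \tag{3.1}$$
The pair $(\mathbf c,\mathbf h)$ is *admissible* if its entries are finite and nonnegative, $c:=\sum c_j<1$, and $h_j=0$ whenever $c_j=0$.

List the classes with $c_j=0$ first, and the others in nondecreasing order of $h_j/c_j$. Call the partial sums $c_1+\dots+c_j$ *nodes*. Let $H$ be the piecewise linear function on $[0,c]$ with
$$H(0)=0,\qquad H(c_1+\dots+c_j)=2(h_1+\dots+h_j).$$
Thus $H(\tau)/2$ is the least entropy of a part of the support with dimension $\tau n$, in units of $n$.

**The polygon.** Start from $\tau_0=\max\{\tau:H(\tau)=0\}$ and $z_0=e_+(\tau_0)$. Given $(\tau_{i-1},z_{i-1})$ with $\tau_{i-1}<c$, define for each $a\in(0,1)$ a ray and its cost:
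$$z_a(\tau)=\zeta_a(\tau_{i-1},z_{i-1})+\frac{\tau-\tau_{i-1}}a,\qquad K_a(\tau)=\int_{\tau_{i-1}}^\tau f\Big(\frac{b(u,z_a(u))}a\Big)du .$$
Let $a_i$ be the smallest $a$ such that
$$K_a(\tau)\le H(\tau)-H(\tau_{i-1})\quad\text{for all }\tau\in[\tau_{i-1},c]. \tag{3.2}$$
Let $\tau_i$ be the last node at which equality holds for $a=a_i$, and put $z_i=z_{a_i}(\tau_i)$. Stop when $\tau_r=c$, and define
$$\mathcal U(\mathbf c,\mathbf h)=z_r .$$
In words, we follow the steepest ray that the entropy can pay for, and turn upward where the entropy is used up. For $a=a_i$ the cost has the closed form (3.3) below.

**Lemma 3.1.** The construction is well defined and stops after $r\le q$ steps. It has the following properties.

1. Along every ray, $b$ is nondecreasing and $b\ge a$. Moreover,
$$K_a(\tau)=\Phi_a(\tau,z_a(\tau))-\Phi_a(\tau_{i-1},z_{i-1}). \tag{3.3}$$
2. If $a>a_i$, then (3.2) is strict for every $\tau>\tau_{i-1}$.
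3. We have $b(\tau_i,z_i)>a_i$ and $a_1>a_2>\dots>a_r$.

*Proof.* A ray starts at a point where $b\ge a$. At any such point it meets the line $g_b$, and it is at least as steep as that line. By (2.1), $b$ cannot decrease afterwards. Formula (3.3) follows from (2.3). This proves part 1 and shows that $K_a$ is convex in $\tau$. It is therefore enough to check (3.2) at the nodes.

For $u>\tau_{i-1}$, the ratio $b(u,z_a(u))/a$ is continuous and nonincreasing in $a$, and it decreases strictly where it exceeds $1$. Indeed, for $a\le b(\tau_{i-1},z_{i-1})$ the value $z_a(u)$ decreases with $a$. For larger $a$ we have $z_a=g_a$, and
$$b(u,g_a(u))=\max\Big\{a,\ \frac{u(1-a)}{a+u(1-a)}\Big\}.$$
Also, $K_a=0$ for $a$ near $1$, and $K_a(c)\to\infty$ as $a\to0$. Since $H$ increases strictly after $\tau_0$, it follows that $a_i$ exists, that $\tau_i>\tau_{i-1}$, and that part 2 holds.

Finally, $K_{a_i}(\tau_i)>0$ gives $b(\tau_i,z_i)>a_i$. Continuing the same ray satisfies the constraints strictly at all later nodes, so $a_{i+1}<a_i$. ∎

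**Theorem 3.2.** Let $A$ be Gaussian, and assume (3.1) with $(\mathbf c,\mathbf h)$ admissible. Write $\mathcal U=\mathcal U(\mathbf c,\mathbf h)$. Then
$$\Lambda^+\to\mathcal U\ \text{ in probability},\qquad \Lambda^-\ge2-\mathcal U-o_{\mathbb P}(1).$$
In particular, $\max\{\Lambda^+-1,\,1-\Lambda^-\}\to\mathcal U-1$ in probability.

*Proof.* For an allowed $S$, let $B_i$ consist of its blocks in the classes up to the node $\tau_i$. There are $\exp(nH(\tau_i)/2+o(n))$ choices of $B_i$. W.h.p. all these matrices are uniformly regular. There are only $e^{o(n)}$ choices of $B_0$, so Lemma 2.1 also gives $\lambda^\pm(B_0)=e_\pm(\tau_0)+o(1)$ for all of them. This settles the case $r=0$.

**Step 1: no eigenvalue passes the polygon or its mirror image.** Fix a side $\varsigma=\pm1$, and put $\alpha_i=\varsigma a_i$ and $y_i=1+\varsigma(z_i-1)$. On the lower side we may assume $\mathcal U<2$, since otherwise the claim about $\Lambda^-$ is trivial. We first show that
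$$\Phi_{\alpha_i}(\tau_i,y_i)-\Phi_{\alpha_i}(\tau_{i-1},y_{i-1})\ge H(\tau_i)-H(\tau_{i-1}). \tag{3.4}$$

On the upper side this holds with equality, by (3.3). For the lower side, note that $g_v(\tau)+g_{-v}(\tau)\ge2$ for $0<v<1$. With (2.1) this gives
$$|b(\tau,2-z)|\ge b(\tau,z)\qquad\text{for }e_+(\tau)\le z<2. \tag{3.5}$$
The mirrored ray $2-z_{a_i}(\tau)$ has slope $1/\alpha_i$ and starts at or beyond $y_{i-1}$. By (2.3) and (3.5), $\Phi_{\alpha_i}$ increases along it by at least $K_{a_i}(\tau_i)$. This proves (3.4).

By Lemma 2.2 and successive conditioning,
$$\mathbb E\prod_{i=1}^l\frac{\mathcal M_{\alpha_i}(B_i)}{\mathcal M_{\alpha_i}(B_{i-1})}\le1\qquad(1\le l\le r).$$
Hence w.h.p., for every $l$ and every choice of $B_l$, this product is at most $\exp(nH(\tau_l)/2+o(n))$.

Take any sequence of realizations in the events described so far, and any allowed supports. Pass to a subsequence along which $\lambda^\varsigma(B_i)\to\lambda_i$ for each $i$. We prove by induction on $l$ that $\lambda_l$ is not beyond $y_l$. This holds for $l=0$, because $e_-\ge2-e_+$. Suppose it holds for all smaller indices. Lemma 2.3 gives
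$$\sum_{i=1}^l\big[\Phi_{\alpha_i}(\tau_i,\lambda_i)-\Phi_{\alpha_i}(\tau_{i-1},\lambda_{i-1})\big]\le H(\tau_l).$$
Put $E_i(a)=\Phi_a(\tau_i,\lambda_i)-\Phi_a(\tau_i,y_i)$. Subtracting the inequalities (3.4) yields
$$E_l(\alpha_l)\le E_0(\alpha_1)+\sum_{i=1}^{l-1}\big[E_i(\alpha_{i+1})-E_i(\alpha_i)\big].$$

By (2.2) and the induction hypothesis, for $i<l$ the number $E_i(a)$ is minus the integral of $(|b|-|a|)_+$ over the interval between $\lambda_i$ and $y_i$. Since $a_{i+1}<a_i$, every term on the right is nonpositive. On the other hand, $|b(\tau_l,y_l)|>a_l$ by Lemma 3.1 and (3.5). So $\Phi_{\alpha_l}$ increases strictly beyond $y_l$, and $\lambda_l$ cannot lie there.

We have proved the bound on $\Lambda^-$, and also that $\max\lambda^+(B_i)\le z_i+o_{\mathbb P}(1)$ for each $i$.

**Step 2: a tilted law that follows the ray.** We now prove by induction that $\max\lambda^+(B_i)\to z_i$ in probability. Let $B$ be a maximizer at stage $i-1$, chosen using only the classes up to $\tau_{i-1}$. W.h.p. $B$ is regular and $\lambda^+(B)=z_{i-1}+o(1)$. W.h.p. we also have
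$$\mathbb P\big(\Delta([B,G])>\epsilon_n\,\big|\,B\big)\le e^{-n} \tag{3.6}$$
for an independent Gaussian matrix $G$ of any width that keeps the total width at most $n$. Indeed, by Lemma 2.1 and Markov's inequality, (3.6) fails for a fixed support and width with probability at most $e^{n-n/\epsilon_n}$, and there are $e^{O(n)}$ cases. From now on we condition on $B$.

Fix $a\in(a_i,1)$. The classes between $\tau_{i-1}$ and $\tau_i$ contribute $s'=o(n)$ block positions to an allowed support. Let $Y$ denote a matrix filling these positions, and let $Y_J$ be its part in the positions $J\subseteq[s']$. For $v\in(0,1)$ put
$$F^v_J=\mathcal M_v([B,Y_J])/\mathcal M_v(B).$$
By Lemma 2.2, $F^v:=F^v_{[s']}$ is a probability density with respect to the Gaussian law, and its marginals are the $F^v_J$.

Let $Q$ be the law with density $F^a$. By (2.5), under $Q$ we may write
$$Y=\big(\mathrm{Id}+(a^{-1/2}-1)uu^\top\big)G,$$
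where $u$ is a random unit vector independent of the Gaussian matrix $G$. This is a rank-one perturbation of $G$, and $\|Y\|\le a^{-1/2}\|G\|$. By (3.6) and $2^{s'}=e^{o(n)}$, all the matrices $[B,Y_J]$ are uniformly regular with $Q$-probability tending to one.

Next, $\mathbb E_Q[F_J^v/F_J^a]=1$. Fix an enumeration of the rationals in $(0,1)$. With $Q$-probability at least $1-1/n$,
$$F_J^v\le n^22^{s'}F_J^a\quad\text{for all $J$ and for the first $n$ rationals $v$.} \tag{3.7}$$
Let $\mathcal T$ be the set of $Y$ for which this regularity and (3.7) both hold. Then $Q(\mathcal T)\to1$.

Consider any sequence of $Y\in\mathcal T$ and sets $J$ such that the width of $[B,Y_J]$ is $(\tau+o(1))n$ and $\lambda^+([B,Y_J])\to\lambda$. By (3.7) and Lemma 2.3, the continuously differentiable function
$$v\mapsto\Phi_v(\tau,\lambda)-\Phi_v(\tau_{i-1},z_{i-1})$$
is maximal at $v=a$. Its derivative therefore vanishes there, and (2.2) gives $\zeta_a(\tau,\lambda)=z_a(\tau)$. Consequently
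$$\tfrac2n\log F_J^a\to K_a(\tau),\qquad\text{and}\qquad \lambda=z_a(\tau)\ \text{ if }K_a(\tau)>0. \tag{3.8}$$
For the second assertion, note that $K_a(\tau)>0$ implies $b(\tau,z_a(\tau))>a$, which excludes the second case in the definition of $\zeta_a$. Since the sequence was arbitrary, (3.8) holds uniformly.

**Step 3: finding the tilted matrix inside $A$.** Give each position of class $j$ its own set of $\lfloor M_j/s_j\rfloor$ candidate blocks of $A$, with all these sets disjoint. The candidates are independent of $B$. Write $m_l$ for the number of candidates of position $l$.

Fix $\epsilon>0$, and let $\mathcal J$ consist of the sets $J$ with at least $\epsilon n$ columns. Suppose $J\in\mathcal J$ has $(\tau-\tau_{i-1})n$ columns. By (3.1), the ordering of the classes and Lemma 3.1(2),
$$\frac2n\sum_{l\in J}\log m_l\ge H(\tau)-H(\tau_{i-1})-o(1)\ge K_a(\tau)+\eta-o(1),$$
where $\eta=\eta(a,\epsilon)>0$. By (3.8), the density $F^a1_{\mathcal T}/Q(\mathcal T)$ satisfies the hypothesis of Lemma 2.4 with $\gamma=e^{-\eta n/4}$ for large $n$.

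Hence w.h.p. there is a matrix $Y\in\mathcal T$ whose blocks are candidates from $A$, except for blocks with fewer than $\epsilon n$ columns in total. Delete the exceptional blocks. For $a$ close to $a_i$ and small $\epsilon$ we have $K_a(\tau_i-\epsilon)>0$. So (3.8) shows that the remaining blocks, together with $B$, form a submatrix of $A$ whose Gram matrix has an eigenvalue at least $z_a(\tau_i-\epsilon)-o(1)$.

Completing the support cannot decrease the largest eigenvalue. Letting $\epsilon\to0$ and $a\downarrow a_i$ finishes the induction. The case $i=r$ gives $\Lambda^+\to\mathcal U$. ∎

**Remark 3.3.** Different classes may have the same length. They can therefore be the support estimates of [8] together with their complement. Theorem 3.2 then gives the block version of the restricted isometry constant in levels [3]. An estimate that contains $O(s_j)$ blocks has $h_j=0$.

We now pass to Definition 1.1. An *allocation* is a choice of integers $0\le s_j\le M_j$ with $\sum s_j=s$. Put
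$$U_n=\max_{\text{allocations}}\ \mathcal U\Big(\big(s_j\hat d_j/n\big)_j,\ \big(\tfrac1n\log\tbinom{M_j}{s_j}\big)_j\Big).$$

**Theorem 3.4.** Let $A$ be Gaussian, with a fixed number of classes. Suppose that $1\le s\le M$ and $s=o(n)$. Suppose also that, for constants $C<\infty$ and $\bar c<1$, we have $\log(M_j/s)\le C\hat d_j$ for every $j$, and the $s$ longest blocks have at most $\bar cn$ columns in total. Then
$$\delta_s^{\mathcal I}=U_n-1+o_{\mathbb P}(1).$$

*Proof.* We first show that $\mathcal U$ is continuous on admissible pairs. Every admissible pair arises as a limit in (3.1), with $s_j=1$, $\hat d_j=\max\{1,\lfloor c_jn\rfloor\}$ and $M_j=\lceil e^{h_jn}\rceil$. Given admissible pairs converging to an admissible pair, realize the $l$th one with $n$ so large that the parameters and the median of $\Lambda^+$ are within $1/l$ of their limits. Applying Theorem 3.2 to this diagonal sequence gives continuity.

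For every allocation, $\log\binom{M_j}{s_j}\le Cs_j\hat d_j+s$. So all limit points of the parameters are admissible. By Theorem 3.2, continuity and compactness, the median of $\Lambda^+$ is $\mathcal U+o(1)$ and the median of $\Lambda^-$ is at least $2-\mathcal U-o(1)$, uniformly over allocations.

Both $\sqrt{\Lambda^+}$ and $\sqrt{\Lambda^-}$ are $n^{-1/2}$-Lipschitz functions of $\sqrt nA$. There are at most $(s+1)^q$ allocations, so Gaussian concentration and a union bound complete the proof. ∎

We next compare $\mathcal U$ with the union bound. The large deviation exponent of the largest Wishart eigenvalue (see [14]) is
$$\Psi(c,z)=\frac12\int_{e_+(c)}^z\frac{\sqrt{(y-1-c)^2-4c}}y\,dy .$$
With $h=\sum h_j$, the union bound over allowed supports gives the solution $z$ of $\Psi(c,z)=h$.

**Proposition 3.5.** Let $(\mathbf c,\mathbf h)$ be admissible with $h>0$.

1. We have $\Psi(c,\mathcal U)\le h$. Equality holds if and only if $r=1$ and $a_1\ge b(\tau_0,z_0)$.
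2. For a single class, $\Psi(c,\mathcal U)=h$.
3. For two classes with $c_1>0$ and $h_1=0$, the value $\mathcal U$ is strictly below the union bound if and only if
$$h>\Psi\big(c,\ (1+\sqrt{c_1})(1+c/\sqrt{c_1})\big).$$

*Proof.* Let $a$ be the smaller root of $g_a(c)=z$. By (2.2), the total derivative of $\Phi_a(c,z)$ in $z$ is $b-a$, which is the integrand of $2\Psi$. Hence
$$2\Psi(c,z)=\Phi_a(c,z). \tag{3.9}$$
If $r=1$ and $a_1\ge b(\tau_0,z_0)$, then $\mathcal U=g_{a_1}(c)$ and $\Phi_{a_1}(c,\mathcal U)=2h$. Since $a_1<b(c,\mathcal U)$, formula (3.9) gives equality.

In general, consider the path from $(0,1)$ that follows $e_+$ until it meets the first ray, and then follows the polygon. On $e_+$ we have $bz'=1$, so $\int_0^cf(bz')\,d\tau=2h$ along this path. For any $a\in(0,1)$, (2.3) gives
$$2h-\Phi_a(c,\mathcal U)=\int_{\{b\ge a\}}f(az')\,d\tau+\int_{\{b<a\}}f(bz')\,d\tau\ge0 .$$
Each segment of the polygon contains an interval on which $bz'>1$. So equality forces $a_i=a$ for every $i$, and hence $r=1$. It also forces $b\le a$ on the initial curved part, which gives $a_1\ge b(\tau_0,z_0)$. With (3.9), this proves part 1.

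For a single class, $r=1$ and $b(\tau_0,z_0)=0$, which gives part 2.

In part 3 we have $r=1$ and $b_0:=b(\tau_0,z_0)=\sqrt{c_1}/(1+\sqrt{c_1})$. The inequality $a_1<b_0$ holds exactly when $K_{b_0}(c)<2h$. By (3.9), $K_{b_0}(c)=2\Psi(c,g_{b_0}(c))$, and $g_{b_0}(c)$ is the point in the statement. ∎

## 4. Random matrices

We now let $A=n^{-1/2}(\xi_{ij})$, where the $\xi_{ij}$ are i.i.d. with a fixed law of mean zero and variance one. This includes the three ensembles of [8].

**Theorem 4.1.** Under (3.1) with admissible parameters, $\Lambda^+\ge\mathcal U-o_{\mathbb P}(1)$. Under the assumptions of Theorem 3.4 on the dimensions, $\delta_s^{\mathcal I}\ge U_n-1-o_{\mathbb P}(1)$.

*Proof.* The second statement follows from the first by taking a maximizing allocation, passing to subsequences and using the continuity of $\mathcal U$. The first is the law of large numbers if $c=0$. Otherwise discard the classes with $c_j=0$. In the remaining classes $\hat d_j\to\infty$.

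Let $G$ be Gaussian, and let $x$ be a unit vector with allowed support that attains $\Lambda^+(G)$. Apply independent Haar rotations to $\mathbb R^n$ and to each block. This preserves the law of $G$. We may therefore assume that $Gx$ and each block of $x$ have uniformly distributed directions. Then $\mathbb E\|x\|_4^4\le3/\min_j\hat d_j$, so w.h.p. $\|x\|_\infty\le\eta_n$ for some $\eta_n\to0$.

Fix $\epsilon>0$, and let $\phi(u)=\min\{u^2,R\}$ with $R$ large. By Theorem 3.2 and the uniformity of the direction of $Gx$, w.h.p.
$$\frac1n\sum_i\phi\big(\sqrt n(Gx)_i\big)\ge\mathcal U-\epsilon.$$
For each allowed support, choose an $\epsilon$-net of the unit vectors on it with sup norm at most $\eta_n$. The union $\mathcal X$ of these nets has $\log|\mathcal X|=O(n)$. Put
$$T(A)=\max_{v\in\mathcal X}\frac1n\sum_i\phi\big(\sqrt n(Av)_i\big),\qquad\text{so that}\quad T(A)\le\Lambda^+(A).$$
Since $\sqrt\phi$ is $1$-Lipschitz and $\Lambda^+(G)$ is bounded w.h.p., we have $T(G)\ge\mathcal U-O(\epsilon)$ w.h.p.

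We claim that $\mathbb ET(A)-\mathbb ET(G)\to0$. For fixed $\beta>0$, the smoothed maximum
$$\frac1{\beta n}\log\sum_{v\in\mathcal X}\exp\Big(\beta\sum_i\phi\big(\sqrt n(Av)_i\big)\Big)$$
is within $O(1/\beta)$ of $T(A)$. Replace the rows of $\sqrt nA$ by Gaussian rows, one at a time. Conditionally on the other rows, each replacement changes the expectation by $(\beta n)^{-1}$ times the change in
$$\mathbb E\log\int e^{\beta\phi(\langle\xi,v\rangle)}\,d\mu(v),$$
where $\xi$ is the row and $\mu$ is a probability measure on $\mathcal X$.

The integral lies in $[1,e^{\beta R}]$, where the logarithm can be approximated uniformly by polynomials. Its $l$th moment is an average of expectations of a fixed bounded continuous function of $\langle\xi,v_1\rangle,\dots,\langle\xi,v_l\rangle$. Since $\|v_j\|_\infty\le\eta_n$, the multivariate Lindeberg theorem shows that the change is $o(1)$, uniformly in $\mu$. Summing over the rows and then letting $\beta\to\infty$ proves the claim.

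Changing one row changes $T$ by at most $R/n$. So $T(A)$ and $T(G)$ concentrate around their means, by the bounded differences inequality. Letting $\epsilon\to0$ completes the proof. ∎

Fix the number $\delta\in(0,1]$ in (1.1), and assume the hypotheses of Theorem 3.4 on the dimensions. Then a Gaussian matrix satisfies (1.1) w.h.p. if $\limsup U_n<1+\delta$. Every ensemble of this section violates (1.1) w.h.p. if $\liminf U_n>1+\delta$. For equal lengths this takes an explicit form.

**Corollary 4.2.** Let all blocks have length $\hat d$, with $M/s\to\infty$ and $\hat d/\log(M/s)\to\rho\in(0,\infty)$. Let $c_*$ be the unique solution in $\big(0,(\sqrt{1+\delta}-1)^2\big)$ of
$$\Psi(c_*,1+\delta)=c_*/\rho .$$
Put $n_*=s\hat d/c_*$, and suppose that $n/n_*\to\kappa\in(0,\infty)$.

1. If $\kappa>1$, a Gaussian matrix satisfies (1.1) w.h.p.
2. If $\kappa<1$, every ensemble of this section violates (1.1) w.h.p.

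*Proof.* On the stated interval, $\Psi(c,1+\delta)$ decreases strictly from $f(1+\delta)/2$ to $0$. So $c_*$ exists and is unique. We have $s=o(n)$, and the limiting parameters are $c=c_*/\kappa$ and $h=c/\rho$.

If $c<1$, Proposition 3.5(2) shows that $\mathcal U-1-\delta$ has the sign of $c-c_*$, and we apply Theorems 3.2 and 4.1. If $c\ge1$, delete columns from each block until $c=1/2$. Theorem 4.1 then gives $\Lambda^+\ge e_+(1/2)-o_{\mathbb P}(1)$, and $e_+(1/2)>2$. ∎

**Remark 4.3.** In the setting of Corollary 4.2, let $tk$ be an integer and let $n$ be asymptotic to the right side of (1.2). Put $h_0=\delta^2/16-\delta^3/48$. Since $h_0<f(1+\delta)/2$, there is a unique $c_0$ with $\Psi(c_0,1+\delta)=h_0$. The count (1.2) is sufficient for Gaussian matrices if $\rho<c_0/h_0$. It is insufficient for all three ensembles of [8] if $\rho>c_0/h_0$.

**Remark 4.4.** The prior information enters Corollary 4.2 only through $\delta\le1$. Whatever the weights and accuracies are,
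$$n_*\ge(1-o(1))\max\Big\{(3+2\sqrt2)\,s\hat d,\ \ \frac{2\,s\log(M/s)}{1-\log2}\Big\}.$$
This follows from $c_*<(\sqrt2-1)^2$ and $c_*\le\rho f(2)/2$.

## 5. Numerical examples

The values below are rounded solutions of the equations above. They are not used in any proof.

**Equal lengths.** Take $t=2$ and $d=\Upsilon_L=1$, so that $\delta=1/\sqrt2$. The count (1.2) is $41.9\,s\log(M/k)$ for every block length. The exact Gaussian threshold is $29.5\,s\log(M/k)$ at $\rho=1$, and its coefficient tends to $2/f(1+\delta)\approx11.6$ as $\rho\to0$. The count (1.2) becomes insufficient at $\rho\approx1.9$.

**Unequal lengths.** Take one block of length $0.04n$ and $M_2$ blocks of length $0.1\log(M_2/s)$. Let $s\to\infty$ and $M_2/s\to\infty$, with $s\log(M_2/s)\sim0.01n$. The maximizing allocation has $\mathbf c=(0.04,\,0.001)$ and $\mathbf h=(0,\,0.01)$ in the limit, and the inequality of Proposition 3.5(3) holds. The Gaussian block RIC converges to $0.54$, while the union bound with the exact Wishart exponent gives $0.58$.

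## 6. Conclusion

For a bounded number of block lengths, each at least logarithmic, and under the size assumptions of Theorem 3.4, we have determined the limit of the Gaussian block RIC. The limit depends on how entropy is distributed among the classes of blocks, and not only on its total. It is also a lower bound for every i.i.d. ensemble with mean zero and variance $1/n$. In this regime it therefore fixes how far the random matrix guarantee for condition (1.1) can be improved.

We have not proved the matching upper bound for sign or ternary matrices, and we have not treated blocks of sublogarithmic length. The lower bounds concern the sufficient condition (1.1) with the normalization of [8]. They do not assert that weighted $\ell_2/\ell_1$ minimization itself fails below the threshold.
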